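\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Sharp Threshold for the Divergence of the Shape Estimator in Skew Normal Models and Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator of the shape parameter in skew normal models can be infinite, and several penalized likelihoods have been designed to prevent this. With location and scale unknown, the sample size at which the problem disappears has not been determined. We determine it for data of dimension $d$ and shape $\lambda_0$, when $d\to\infty$ and $n/d\to\infty$. The probability that the estimator is finite passes from zero to one at $n=\gamma_c d\lambda_0$, where the universal constant $\gamma_c$ is given by a variational formula and is numerically close to $5$. The same threshold governs each component of a well separated skew normal mixture. Below it, a penalty of smaller order than $d$ leaves the shape overestimated by an unbounded factor, whereas a suitable penalty of order $d$ restores the correct magnitude. We also construct a sample-splitting estimator that is ratio-consistent on both sides of the threshold.
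\end{abstract}

\section{Introduction}

Skew normal (SN) distributions and their finite mixtures are standard models for asymmetric and heterogeneous data (Azzalini 1985; Lin {\em et al.} 2007; Lin 2009). In dimension $d$, the SN density of Azzalini and Capitanio (1999) is
\begin{equation}\label{sn}
f_{SN}(x;\theta)=2\phi_d(x-\mu;\Sigma)\,\Phi\{\eta^T(x-\mu)\},\qquad \theta=(\mu,\Sigma,\eta),
\end{equation}
where $\phi_d(\cdot;\Sigma)$ is the $N(0,\Sigma)$ density and $\Phi$ is the standard normal distribution function. Its asymmetry is measured by the affine invariant shape $\lambda=(\eta^T\Sigma\eta)^{1/2}$, whose true value we denote by $\lambda_0$. A mixture of order $p$ has density $f(x;\Psi)=\sum_{k=1}^p\pi_kf_{SN}(x;\theta_k)$. We write $\ell_n$ for the log-likelihood of a sample $X_1,\dots,X_n$.

Jin {\em et al.} (2016) address two failures of the maximum likelihood estimator (MLE) in these models. One is the collapse of a component variance, which also occurs in normal mixtures. The other is present even for $p=1$. The supremum of the likelihood may be approached only as $\lambda\to\infty$, so that the MLE does not exist. In their simulations the second failure is much more frequent than the first.

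When $\mu$ is known and $p=1$, divergence means that the sample lies on one side of a hyperplane through $\mu$. When $\mu$ is unknown, Azzalini and Arellano-Valle (2013, Section 1.2) note that the samples causing divergence have not been characterized, even for $d=1$. Work has concentrated on remedies. These include stopping the maximization early (Azzalini and Capitanio 1999), modifying the score (Sartori 2006), and penalizing $\lambda$ (Azzalini and Arellano-Valle 2013; Jin {\em et al.} 2016). The accompanying theory keeps $d$ and $\lambda_0$ fixed. For a single component the divergence then has vanishing probability, so this theory does not say when it occurs or whether a remedy works when it does.

We answer both questions when $d\to\infty$ and $n/d\to\infty$. The main result is that, with all parameters unknown,
\begin{equation}\label{main}
P(\text{the MLE exists})\longrightarrow
\begin{cases}
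0,&\limsup n/(d\lambda_0)<\gamma_c,\\
1,&\liminf n/(d\lambda_0)>\gamma_c,
\end{cases}
\end{equation}
where $\gamma_c$ is defined in (\ref{kc}). For example, if $\Sigma=I$ and every coordinate of $\eta$ equals a fixed $\alpha_0>0$, the critical sample size is $\gamma_c\alpha_0d^{3/2}$. Below this size, the two penalties just mentioned give estimates whose ratio to $\lambda_0$ tends to infinity.

The closest earlier result is the phase transition of Cand\`es and Sur (2020) for logistic regression; see Chardon {\em et al.} (2024) for finite sample bounds under a strong signal. There the log-likelihood is concave, and existence is decided by linear separability. In (\ref{sn}) the hyperplane can always be moved past the data, and the log-likelihood is not concave. Existence is decided by comparing the best interior fit with the best half-normal fit.

Our main probabilistic tool is Gordon's (1988) inequality, in the form given by Thrampoulidis {\em et al.} (2015). Its use with Moreau envelopes follows the theory of high-dimensional M-estimation (Thrampoulidis {\em et al.} 2018), and Montanari and Zhou (2022) applied it to projections of Gaussian samples. Three further steps are needed here. We localize the nonconcave likelihood, prove that the interior and half-normal fits change order only once, and exclude stationary points with very large finite shape.

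Section~2 defines $\gamma_c$ and states the technical lemmas. Section~3 gives the threshold, first for one component and then for penalized mixtures. Section~4 constructs a consistent estimator, and Section~5 describes what remains open. All proofs are in the Appendix.

\section{Preliminaries}

Throughout, ``w.h.p.'' means with probability tending to one, $\xi,\xi_1,\xi_2$ are independent $N(0,1)$ variables, and $c_0=\sqrt{2/\pi}$. Put $\rho=-\log\Phi$ and $\zeta=-\rho'$. For $0<v<\infty$ let $\rho_v(x)=\rho(x/v)$. Let $\rho_\infty=\log2$, and let $\rho_0$ equal $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Then $\rho_v(x)$ is lower semicontinuous in $(v,x)$.

The function $H(a)=\inf_z\{az+\rho(z)\}$ is concave and continuous on $[0,\infty)$, with $H(0)=0$. By convex duality,
\begin{equation}\label{dual}
\rho_v(x)=\sup_{q\ge0}\{H(vq)-qx\},\qquad 0\le v<\infty.
\end{equation}

\subsection{The profile likelihood}

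Let $p=1$ and $n>d$, and let $\bar X$ and $S$ be the sample mean and covariance matrix, with divisor $n$. For $x\in\R^n$, write $\bar x$ and $\var(x)$ for the mean and variance of its entries. Let $V$ be the set of nonconstant vectors $(a^TX_i+b)_{i\le n}$. For a pair $(v,x)\in[0,\infty]\times V$ define
\[
L(v,x)=\sum_{i=1}^n\rho_v(x_i)+Q(x),\qquad
Q(x)=\frac n2\log\Big\{1+\frac{\bar x^2}{\var(x)}\Big\}.
\]
The value of $L$ is unchanged when the pair is multiplied by a positive number.

\begin{lem}\label{profile}
Given $\theta$, put $z_i=\eta^T(X_i-\mu)$ and $S_\mu=S+(\bar X-\mu)(\bar X-\mu)^T$, and let
$\mathcal D=\operatorname{tr}(\Sigma^{-1}S_\mu)-\log\det(\Sigma^{-1}S_\mu)-d\ge0$. With the convention $Q(0)=0$,
\begin{equation}\label{prof}
\sum_{i=1}^n\log\{2\phi_d(X_i-\mu;\Sigma)\}
\le n\log2-\frac n2\log\det(2\pi\mathrm{e}S)-Q(z)-\frac n2\mathcal D .
\end{equation}
Every $z\in V$ arises from a parameter for which equality holds and $\mathcal D=0$, namely the one with $\bar X-\mu=\bar zS\eta/\var(z)$ and $\Sigma=S_\mu$. The function $L$ attains its minimum, and the MLE exists if and only if some minimizer has $v>0$.
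\end{lem}

Pairs with $v=0$ represent half-normal fits, which have infinite shape.

\subsection{The critical constant}

Let $\nu(dy)=\Phi(y)\,dy$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. For $u,\kappa\in[0,\infty)$ and $\tau>0$, define
\begin{align}
m_{u,\tau}(x)&=\min_{e\in\R}\Big\{\rho_u(x+e)+\frac{e^2}{2\tau}\Big\},\notag\\
M_u(\tau)&=\min_{b\in\R}\Big\{b+\int m_{u,\tau}(y+b)\,\nu(dy)\Big\},\label{M}\\
W_u(\kappa)&=\max_{\tau>0:\,M_u(\tau)\ge0}
\Big\{\frac32\Big(\frac{\kappa^2M_u(\tau)^2}{\tau}\Big)^{1/3}-\frac1{2\tau}\Big\}.\label{W}
\end{align}
The quantity $W_0$ will be the limiting loss of the best half-normal fit, and $W_u$ with $u>0$ that of an interior fit. The critical constants are
\begin{equation}\label{kc}
\kappa_c=\inf\{\kappa\ge0:\ W_u(\kappa)<W_0(\kappa)\text{ for some }u>0\},
\qquad \gamma_c=\kappa_c/c_0 .
\end{equation}
For a given $\kappa$ we also use $F_u(s,\tau)=sM_u(\tau)-(1-\kappa^2/s^2)/(2\tau)$.

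\begin{lem}\label{saddle}
\begin{itemize}
\item[(a)] The minimizer $b$ in (\ref{M}) is unique. The function $\omega(y)=-m_{u,\tau}'(y+b)$ is nonnegative, $\int\omega\,d\nu=1$, $M_u'(\tau)=-\|\omega\|_\nu^2/2$, and
\[
M_u(\tau)=\int\{H(u\omega)-y\omega\}\,d\nu-\frac\tau2\|\omega\|_\nu^2 .
\]
\item[(b)] We have $0<M_1(0+)=\int\rho\,d\nu\le1$, and $M_u(0+)>M_1(0+)$ for $u\ne1$.
\item[(c)] The maximum in (\ref{W}) is attained. For a maximizer $\tau$ there is $s>\kappa$ such that $\|\tau\omega\|_\nu^2=(s^2-\kappa^2)/s^3$ and
\[
W_u(\kappa)=\min_{s'>0}F_u(s',\tau)=s\Big\{b+\int\rho_u(y+b+\tau\omega(y))\,\nu(dy)\Big\}.
\]
\end{itemize}
\end{lem}

\begin{lem}\label{cross}
If $\kappa<\kappa_c$, then $W_u(\kappa)>W_0(\kappa)$ for every $u>0$. If $\kappa>\kappa_c$, then $W_u(\kappa)<W_0(\kappa)$ for some $u>0$. Moreover $W_0(7)>7$ and $\sqrt{2\pi/3}\le\kappa_c\le7$.
\end{lem}

\textit{Remark}. The lemma gives $1.8<\gamma_c<8.8$. A coarse quadrature gives $W_0(4)\approx3.06$, and an interior minimum $W_u(4)\approx3.07$ near $u=0.7$. This indicates $\kappa_c\approx4$ and $\gamma_c\approx5$. These approximate values are not proved, and no proof uses them.

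\subsection{Technical lemmas}

By affine equivariance and the canonical form of Azzalini and Capitanio (1999, Proposition~4), we may take $X_i=(Z_i,G_i)$. Here $Z_i$ has density $2\phi(z)\Phi(\lambda_0z)$ and is independent of $G_i\sim N(0,I_{d-1})$. Let $G$ be the matrix with rows $G_i^T$. In this subsection we assume
\begin{equation}\label{reg}
d\to\infty,\qquad \Lambda=c_0n/d\to\infty,\qquad \kappa_n=\Lambda/\lambda_0\to\kappa\in[0,\infty).
\end{equation}

Put $Y_i=\Lambda Z_i$. Its density, multiplied by $n/d$, is $\exp\{-y^2/(2\Lambda^2)\}\Phi(y/\kappa_n)$. Let the $h_i$ be independent $N(0,1)$ variables, fix $r\ge0$, and put $s=(\kappa^2+r^2)^{1/2}$. The density of $Y_i+rh_i$, multiplied by $n/d$, is at most $\Phi\{y/(\kappa_n^2+r^2)^{1/2}\}$. It converges almost everywhere to $\Phi(y/s)$, which is read as $I(y>0)$ when $s=0$. Chebyshev's inequality therefore gives
\begin{equation}\label{lln}
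\frac1d\sum_{i=1}^n\psi(Y_i+rh_i)\longrightarrow\int\psi(y)\Phi(y/s)\,dy\quad\text{in probability}
\end{equation}
for every polynomially bounded $\psi$ that decays exponentially at $+\infty$.

Let $P_n$ be the empirical measure, let $\mathcal H$ range over half-spaces of $\R^d$, and let $\mathbf e_1$ be the first coordinate vector. By the standard covariance and Vapnik--Chervonenkis bounds (Vershynin 2018, Chapters 4 and 8), there is $\delta_n\to0$ such that w.h.p.
\begin{equation}\label{event}
\|\bar X-c_0\mathbf e_1\|+\|S-I+c_0^2\mathbf e_1\mathbf e_1^T\|_{\rm op}
+\sup_{\mathcal H}|P_n(\mathcal H)-P(\mathcal H)|\le\delta_n .
\end{equation}
We call a pair \emph{normalized} if $x=Y+Gw+b$, where the scalar $b$ is added to each entry. On the event (\ref{event}), uniformly for $\|w\|+|b|=o(\Lambda)$,
\[
\bar x\sim c_0\Lambda,\quad \var(x)\sim(1-c_0^2)\Lambda^2,\quad
\|\nabla_w\bar x\|=o(1),\quad \|\nabla_w\var(x)\|=o(\Lambda).
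\]
Differentiating $Q$ gives, in the same range,
\begin{equation}\label{exp}
\partial_bQ=d+o(d),\quad \|\nabla_wQ\|=o(d),\quad
Q(x)=Q(Y)+db+o(d)(\|w\|+|b|).
\end{equation}
Thus $L=Q(Y)+d\{K_n+o(1)\}$ for bounded $w$ and $b$, where
\[
K_n(v,w,b)=b+\frac1d\sum_{i=1}^n\rho_v(Y_i+G_i^Tw+b).
\]

For mixtures we need a truncated loss. Let $B=B_n\le\infty$ satisfy $B/d\to\infty$, and let $L^B$ be $L$ with $\rho_v$ replaced by $\min(\rho_v,B)$.

\begin{lem}\label{local}
For all $C,\epsilon>0$ there is $R$ such that the following holds with probability at least $1-\epsilon$ for large $n$. Every pair with $L^B\le Q(Y)+Cd$ satisfies $L^B=L$ and is a positive multiple of a normalized pair with $v+\|w\|+|b|\le R$.
\end{lem}

The next two lemmas bound $K_n$ from below and from above.

\begin{lem}\label{lower}
Let $v_0,r_0\ge0$ and $s=(\kappa^2+r_0^2)^{1/2}$. If $s>0$, let $c<F_{v_0/s}(s,\tau)$ for some $\tau>0$; in particular, any $c<W_{v_0/s}(\kappa)$ is allowed. If $s=0$, let $c<0$. There is $\delta>0$ such that w.h.p. $K_n(v,w,b)\ge c$ for all $b$, all $v\ge0$ with $|v-v_0|\le\delta$, and all $w$ with $|\,\|w\|-r_0|\le\delta$.
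\end{lem}

\begin{lem}\label{upper}
For $u\ge0$ and $c>W_u(\kappa)$, there are constants $v>0$, $r$ and $b$ such that w.h.p. $\min_{\|w\|\le r}K_n(v,w,b)\le c$.
\end{lem}

These bounds have errors of size $o(d)$ in the log-likelihood, so they cannot distinguish a very large estimate from an infinite one. The last lemma makes this distinction.

\begin{lem}\label{gap}
For each $R$ there is $v_R>0$ such that w.h.p. the function $(v,w,b)\mapsto L(v,Y+Gw+b)$ has no stationary point with $0<v<v_R$ and $\|w\|+|b|\le R$.
\end{lem}

\section{The Divergence Threshold}

\subsection{Existence of the MLE when $p=1$}

Put $W_*(\kappa)=\inf_{u\ge0}W_u(\kappa)$. This is finite because $W_u(\kappa)\ge W_u(0)\ge W_0(0)$ by Lemma~\ref{cross}. We first describe all approximate minimizers.

\begin{thm}\label{thm1}
Under (\ref{reg}), $\inf L^B=Q(Y)+d\{W_*(\kappa)+o_P(1)\}$. A pair that attains this infimum to within $o_P(d)$ can w.h.p. be normalized, and then $v+\|w\|+|b|=O_P(1)$. If $\kappa<\kappa_c$, then $v\to0$ in probability. If $\kappa>\kappa_c$, then w.h.p. $v$ exceeds a positive constant.
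\end{thm}

Combining this with Lemma~\ref{gap} gives the main result.

\begin{thm}\label{thm2}
Let $X_1,\dots,X_n$ be a sample from (\ref{sn}) with shape $\lambda_0=\lambda_{0,n}\in[0,\infty)$, and maximize the likelihood over all $(\mu,\Sigma,\eta)$. If $d\to\infty$ and $n/d\to\infty$, then (\ref{main}) holds.
\end{thm}

\textit{Remark}. An equivalent statement is the following. For each $\epsilon>0$ there is $C$ such that, whenever $d\ge C$ and $n\ge Cd$, the MLE exists with probability at most $\epsilon$ if $n\le(\gamma_c-\epsilon)d\lambda_0$, and with probability at least $1-\epsilon$ if $n\ge(\gamma_c+\epsilon)d\lambda_0$.

\subsection{Penalized estimators when $p\ge1$}

Let $\Gamma$ be the set of mixtures of order $p$ in which all eigenvalues of all $\Sigma_k$ lie in a fixed interval $[\epsilon_0,1/\epsilon_0]$. This prevents the collapse of variances and leaves the shapes free. We assume the following about the true mixture.
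\begin{itemize}
\item[$\mathbf{C1}$.] Its order is $p$, its weights $\pi_{0k}>0$ are fixed, and the eigenvalues of each $\Sigma_{0k}$ lie in $[2\epsilon_0,1/(2\epsilon_0)]$.
\item[$\mathbf{C2}$.] The separation $\Delta=\min_{j\ne k}\|\mu_{0j}-\mu_{0k}\|$ satisfies $\Delta^2/(d+\log n)\to\infty$. We set $\Delta=\infty$ when $p=1$.
\item[$\mathbf{C3}$.] We have $d\to\infty$, $n/d\to\infty$ and $\pi_{0k}n/(d\lambda_{0k})\to\gamma_k\in(0,\infty)$.
\end{itemize}
Let $J_n\ge0$ be a nondecreasing penalty, possibly zero, and put
\[
p\ell_n(\Psi)=\ell_n(\Psi)-\sum_{k=1}^pJ_n(\lambda_k).
\]
Let $\tilde\Psi\in\Gamma$ be any estimator with $p\ell_n(\tilde\Psi)\ge\sup_\Gamma p\ell_n-o_P(d)$.

\begin{thm}\label{thm3}
Under C1--C3, the components of $\tilde\Psi$ can be labelled so that the following statements hold.
\begin{itemize}
\item[(a)] Suppose $J_n(tn/d)=o(d)$ for each $t>0$. If $\gamma_k<\gamma_c$, then $\tilde\lambda_k/\lambda_{0k}\to\infty$ in probability. If $\gamma_k>\gamma_c$, then $\log(\tilde\lambda_k/\lambda_{0k})=O_P(1)$.
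\item[(b)] Suppose $J_n(tn/d)=O(d)$ for each $t>0$, and $\liminf_nJ_n(tn/d)/d\to\infty$ as $t\to\infty$. Then $\log(\tilde\lambda_k/\lambda_{0k})=O_P(1)$ for every $k$.
\end{itemize}
\end{thm}

Part (a) covers the penalty $c_1\log(1+c_2\lambda^2)$ of Azzalini and Arellano-Valle (2013) when $\log\lambda_{0k}=o(d)$. It covers the penalty $0.05\{\lambda^2-\log(1+\lambda^2)\}/\log n$ of Jin {\em et al.} (2016), applied to the scalar $\lambda$, when $\lambda_{0k}^2=o(d\log n)$. It also covers every stopping rule that gives up a bounded amount of log-likelihood. An example for part (b) is $J_n(\lambda)=d\log(1+d\lambda/n)$.

\section{A Consistent Estimator Below the Threshold}

The data still determine the shape when the MLE does not exist. Projecting on an estimated direction lowers the shape, and a half-sample jackknife removes this bias.

Let $p=1$, and split the sample into three parts of size $\lfloor n/3\rfloor$.

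\textbf{1}: For $j=1,2$, minimize $L$ on part $j$, allowing $v=0$ and breaking ties by a rule that depends only on $V$. Scale the minimizer so that $\var(x)=1$, and write $x_i=a_j^TX_i+b_j$. Put $a_3=a_1+a_2$.

\textbf{2}: For $j=1,2,3$, let $\hat\lambda_j$ be the MLE of the shape in the three-parameter univariate SN model, fitted to the projections $a_j^TX_i$ of the third part.

\textbf{3}: Define $\check\lambda$ by
\[
\check\lambda^{-2}=\Big\{2\hat\lambda_3^{-2}-\tfrac12\big(\hat\lambda_1^{-2}+\hat\lambda_2^{-2}\big)\Big\}_+ .
\]

\begin{thm}\label{thm4}
If $d\to\infty$, $n/d\to\infty$ and $n/(d\lambda_0)\to\gamma\in(0,\infty)$, then $\check\lambda/\lambda_0\to1$ in probability.
\end{thm}

\section{Conclusions}

The sample size needed for a finite shape estimate is $\gamma_cd\lambda_0$. Below this size, a penalty of smaller order than $d$ can make the estimate finite but cannot give it the right magnitude. The shape can nevertheless be estimated consistently at any fixed fraction of the threshold.

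Three cases are not settled here. We have not determined the probability of divergence for fixed $d$. We have not located the threshold for bounded $n/d$, where the linearization (\ref{exp}) is no longer exact in the limit. Finally, Theorem~\ref{thm3} requires separated components, and for $p>1$ it proves unbounded overestimation rather than nonexistence. Overlapping and over-fitted mixtures remain open.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following comparison theorem (Gordon 1988; Thrampoulidis {\em et al.} 2015, Theorem~3). Let $\mathcal U$ and $\mathcal V$ be compact sets and let $\psi$ be continuous on their product. Let the matrix $A$ and the vectors $g,h$ have independent $N(0,1)$ entries, and put
\begin{align*}
T&=\min_{w\in\mathcal U}\max_{q\in\mathcal V}\{q^TAw+\psi(w,q)\},\\
T'&=\min_{w\in\mathcal U}\max_{q\in\mathcal V}\{\|q\|g^Tw+\|w\|h^Tq+\psi(w,q)\}.
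\end{align*}
Then, for every $c$,
\begin{equation}\label{G1}
P(T<c)\le2P(T'\le c).
\end{equation}
If both sets are convex, and $\psi$ is convex in $w$ and concave in $q$, then also
\begin{equation}\label{G2}
P(T>c)\le2P(T'\ge c).
\end{equation}
We apply these inequalities conditionally on $Y$, changing the signs of $A$ and $h$ when convenient.

We also need the elementary bounds
\begin{equation}\label{minor}
\rho(z)\ge\tfrac14(\tfrac32-z)_+^2,\qquad H(a)\ge\tfrac32a-a^2 .
\end{equation}
The second follows from the first. For the first, $\zeta$ is convex (Sampford 1953), so $\rho''\ge2/\pi$ on $(-\infty,0]$. There $\rho(z)\ge\log2+c_0|z|+z^2/\pi$, which suffices. On $[0,1/2]$ use the tangent to $\rho$ at $0$. On $[1/2,3/2]$ use the tangent at $1$, where $\rho(1)>0.172$ and $0.287<\zeta(1)<0.288$. Each tangent lies above the parabola at both ends of its interval, and hence throughout it.

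\subsection*{Proof of Lemma \ref{profile}}
\begin{proof}
The left side of (\ref{prof}) equals $n\log2-\frac n2\log\det(2\pi\mathrm eS_\mu)-\frac n2\mathcal D$. Also,
\[
\det S_\mu/\det S=1+(\bar X-\mu)^TS^{-1}(\bar X-\mu)\ge1+\bar z^2/\var(z)
\]
for $\eta\ne0$, by the Cauchy--Schwarz inequality, with equality in the stated case. The best fit with $\eta=0$ corresponds to $v=\infty$ and $\bar x=0$. Thus maximizing $\ell_n$ is equivalent to minimizing $L$ over $v>0$.

Under the scaling $\var(x)=1$, the sublevel sets of $L$ are compact, so the minimum over $v\in[0,\infty]$ is attained. It equals the infimum over $v>0$, because $L(v,x+\sqrt v)\to L(0,x)$ as $v\to0$ when all $x_i\ge0$.
\end{proof}

\subsection*{Proof of Lemma \ref{saddle}}
\begin{proof}
(a) The Moreau envelope $m=m_{u,\tau}$ is convex and continuously differentiable. The minimizing $e$ is $-\tau m'$, and $\partial_\tau m=-(m')^2/2$. For $u=0$ we have $m(x)=x_-^2/(2\tau)$. For $u>0$ we have $m'(x)=\rho_u'(x-\tau m'(x))$, so $m'<0$ and $0<m''<1/\tau$. In both cases $m$ and $m'$ have polynomial growth at $-\infty$ and Gaussian decay at $+\infty$, and
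\[
m=H(-um')+xm'-\tau(m')^2/2 .
\]
The derivative in $b$ of the objective in (\ref{M}) is $1+\int m'(y)\Phi(y-b)\,dy$. It increases strictly from $-\infty$ to $1$. This gives uniqueness, $\int\omega\,d\nu=1$, and the formula for $M_u$. The envelope theorem gives $M_u'$.

(b) As $\tau\downarrow0$, the coercive convex objectives in (\ref{M}) increase to $b+\int\rho_u(y+b)\,d\nu$. Their minima increase to its minimum, which is infinite for $u=0$. For $u>0$ put $\Phi_1(y)=\Phi\{(y+b)/u\}$. Since $b=\int(\Phi_1-\Phi)\,dy$,
\[
b+\int\rho_u(y+b)\,d\nu=\int\rho\,d\nu+\int\{\Phi_1-\Phi-\Phi\log(\Phi_1/\Phi)\}\,dy .
\]
The last integral is positive unless $(u,b)=(1,0)$. Integration by parts gives $\int\rho\,d\nu=\operatorname{Cov}\{\xi,\log\Phi(\xi)\}$. This is at most $1$, because both variables have variance $1$.

(c) The function $M_u$ is strictly decreasing and is positive near zero. It tends to $-\infty$, because $m_{u,\tau}\downarrow0$ as $\tau\to\infty$. Let $\tau_u$ be its zero. Moreover $\tau M_u(\tau)\to0$ as $\tau\to0$. This is clear for $u>0$. For $u=0$, use $\tau M_0(\tau)\le\tau b+\frac12\int(y+b)_-^2\,d\nu$ with $b$ large.

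Suppose $\kappa>0$. The objective in (\ref{W}) tends to $-\infty$ as $\tau\to0$, and its derivative tends to $-\infty$ as $\tau\uparrow\tau_u$. Every maximizer is therefore interior. For such a $\tau$, the function $F_u(\cdot,\tau)$ has minimum $W_u(\kappa)$ at $s=[\kappa^2/\{\tau M_u(\tau)\}]^{1/3}$. Stationarity in $\tau$ gives
\[
s\tau^2\|\omega\|_\nu^2=1-\kappa^2/s^2 .
\]
If $\kappa=0$, the maximizer is $\tau_u$, the function $F_u(\cdot,\tau_u)$ is constant, and we define $s$ by this last equation. In both cases $s>\kappa$ and $W_u(\kappa)=s\{M_u(\tau)-\tau\|\omega\|_\nu^2/2\}$, which is the stated expression.
\end{proof}

\subsection*{Proof of Lemma \ref{cross}}
\begin{proof}
\emph{Step 1: $M_u-M_0$ is strictly increasing for $u>0$.} Fix $\tau$, and let $\omega_u$ and $\omega_0$ be the functions in Lemma~\ref{saddle}(a). On the half-line where $\omega_0>0$, its slope is $-1/\tau$, so $\omega_u-\omega_0$ is strictly increasing there. Elsewhere this difference is positive. Its $\nu$-integral is zero, so it changes sign exactly once, from negative to positive, at some $y_0$. Since $\omega_u+\omega_0$ is strictly decreasing,
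\[
\|\omega_u\|_\nu^2-\|\omega_0\|_\nu^2
=\int(\omega_u-\omega_0)\{\omega_u+\omega_0-(\omega_u+\omega_0)(y_0)\}\,d\nu<0 .
\]
Hence $M_u'>M_0'$.

\emph{Step 2: if $u>0$, $W_u(\kappa)\le W_0(\kappa)$ and $\kappa'>\kappa$, then $W_u(\kappa')<W_0(\kappa')$.} Put $a=\kappa^{2/3}$, $a'=(\kappa')^{2/3}$ and $N_u(\tau)=\frac32\{M_u(\tau)^2/\tau\}^{1/3}$. The function $N_u$ has negative derivative where $M_u>0$. Let $\tau$ be a maximizer for $W_0(\kappa)$, and let $\tau'$ be one for $W_u(\kappa')$. Then $M_u(\tau')>0$. The hypothesis forces $M_u(\tau)\le M_0(\tau)$, both for $\kappa>0$ and for $\kappa=0$.

If $\tau'<\tau$, Step 1 gives $M_u(\tau')<M_0(\tau')$, and the claim follows. If $\tau'\ge\tau$, then $0<N_u(\tau')\le N_0(\tau)$. Thus $\tau$ is an interior maximizer, and
\[
W_u(\kappa')\le W_u(\kappa)+(a'-a)N_u(\tau')\le a'N_0(\tau)-\frac1{2\tau}<W_0(\kappa').
\]
The last inequality is strict because the objective for $W_0(\kappa')$ has derivative $(a'-a)N_0'(\tau)\ne0$ at $\tau$. Step 2 and the definition of $\kappa_c$ give the first two assertions.

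\emph{Step 3: the upper bound.} By Lemma~\ref{saddle}, $W_1(\kappa)\le\sup_\tau F_1(\kappa,\tau)\le\kappa$. For $u=0$ and $\tau=\frac12E(\xi-1)_+^2=0.0376\ldots$, the minimizer in (\ref{M}) is $b=1$, and
\[
M_0(\tau)=1+E(\xi-1)_+^3/(6\tau)=1.403\ldots .
\]
Substitution in (\ref{W}) gives $W_0(7)>7.1$. Hence $\kappa_c\le7$.

\emph{Step 4: the lower bound.} Let $\kappa=\sqrt{2\pi/3}$, so that $\max_s(s^2-\kappa^2)/s^3=c_0/3$. Put $I_3(a)=E(\xi+a)_+^3$. Then $\int(a-y)_+^2\,d\nu=I_3(a)/3$ and $I_3(0)=c_0$. Taking $b=0$ gives $M_0(\tau)\le c_0/(6\tau)$. At the maximizing $s$ we therefore have $F_0(s,\tau)\le0$ for all $\tau$, so $W_0(\kappa)\le0$.

Now let $u>0$, take $s,b,\omega$ from Lemma~\ref{saddle}(c), and put $a=3u/2-b$. Since $\|\tau\omega\|_\nu^2\le c_0/3$, (\ref{minor}) and the triangle inequality give
\[
\frac{W_u(\kappa)}s\ge\frac{3u}2-a+\frac{t^2}{12u^2},\qquad t=\big\{I_3(a)^{1/2}-c_0^{1/2}\big\}_+ .
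\]
This is positive if $a\le0$. For $a>0$ it is at least $(9t/8)^{2/3}-a$, by the arithmetic--geometric mean inequality. It is therefore positive provided that
\[
I_3(a)\ge c_0+1.6a^{3/2}+0.8a^3 .
\]
For $a\le1$ this follows from the Taylor bound $I_3(a)\ge c_0+\frac32a+\frac32c_0a^2\ge c_0+2.4a^{3/2}$. For $a\ge1$, use $I_3(a)\ge a^3+3a$, $c_0\le0.8a$ and $2a^{3/2}\le a+a^2$. The difference between the two sides is then at least $a(0.2a^2-0.8a+1.4)>0$. Thus $W_u(\kappa)>W_0(\kappa)$ for every $u>0$, and $\kappa_c\ge\kappa$.
\end{proof}

\subsection*{Proof of Lemma \ref{local}}
\begin{proof}
The expected number of observations with $|Y_i|\le2^j$ is at most $2^{j+1}d$. Half-spaces have VC dimension $d+1$. Symmetrization and the conditional entropy bound give
\[
E\sup_{\mathcal H}n\big|(P_n-P)(\mathcal H\cap\{|Y|\le2^j\})\big|\le C'd\,2^{j/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$,
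\begin{equation}\label{vc}
\sup_{\mathcal H}n\big|(P_n-P)(\mathcal H\cap\{|Y|\le2^j\})\big|\le C_\epsilon d\,2^{3j/4}
\quad\text{for all }j\ge0 .
\end{equation}
Consider any sequence of samples satisfying (\ref{event}) and (\ref{vc}), and any pairs with $L^B\le Q(Y)+Cd$. To obtain $R$, it suffices to show that these pairs can eventually be normalized and then stay bounded. We pass to subsequences freely.

\emph{Step 1: consistency.} Write $x_i=a_n^TX_i+b_n$ with $\|a_n\|=1$. We have $Q(Y)/n\to l=-\frac12\log(1-c_0^2)<\log2$. Since $Q(x)\le L^B$, the sequence $b_n$ is bounded. Suppose that $a_n^T\mathbf e_1\to a$, $b_n\to b$ and $v_n\to v\in[0,\infty]$. By (\ref{event}), the empirical law of $x$ converges, with its first two moments, to the law of $U=a|\xi_1|+(1-a^2)^{1/2}\xi_2+b$. Lower semicontinuity gives
\begin{equation}\label{pop}
E\rho_v(U)+\tfrac12\log\{1+(EU)^2/\operatorname{Var}U\}\le l .
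\end{equation}
This excludes $v=\infty$.

Suppose $0<v<\infty$. Apply the equality case of Lemma~\ref{profile} with the law of $(|\xi_1|,\xi_2)$ in place of the empirical law. By (\ref{pop}), it yields a bivariate SN density $f$ with
\[
E\log f(|\xi_1|,\xi_2)\ge\log2-\log(2\pi\mathrm e).
\]
The right side is the expected logarithm of the true density of $(|\xi_1|,\xi_2)$. Gibbs' inequality forces $f$ to equal that density. This is impossible, since $f$ is positive everywhere.

Hence $v=0$ and $U\ge0$ almost surely. This forces $a=1$ and $b\ge0$, and then (\ref{pop}) gives $b=0$. The pairs can therefore be normalized, and after normalization $t_n=v_n+\|w_n\|+|b_n|=o(\Lambda)$.

\emph{Step 2: boundedness.} Suppose $t_n\to\infty$ and $(v_n,\|w_n\|,b_n)/t_n\to(v,r,b)$, so that $v+r+|b|=1$. By (\ref{exp}),
\[
b+\limsup\frac1{dt_n}\sum_i\min\{\rho_{v_n}(x_i),B\}\le0 .
\]
Fix $N\ge1$ and choose $j$ with $Nt_n\le2^j<2Nt_n$. Keep only the terms with $|Y_i|\le2^j$, and lower the truncation level to $N$. We have $\min\{\rho_{v_n}(x_i),N\}=\int_0^NI\{\rho_{v_n}(x_i)>y\}\,dy$, and each indicator describes a half-space. By (\ref{vc}), replacing $P_n$ by $P$ changes the sum by $O(dt_n^{3/4})=o(dt_n)$.

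Substitute $Y=t_ny$ in the resulting integral. Since $t_n\to\infty$ and $t_n=o(\Lambda)$, the density factor $\exp\{-t_n^2y^2/(2\Lambda^2)\}\Phi(t_ny/\kappa_n)$ tends to $1$ for $y>0$. Fatou's lemma, followed by $N\to\infty$, gives
\begin{equation}\label{contra}
b+\int_0^\infty E\rho_v(y+r\xi_1+b)\,dy\le0 .
\end{equation}
If $v=0$, the integral is finite only when $r=0$ and $b=1$, contradicting (\ref{contra}). If $v>0$, the inequality $\rho>1-\Phi$ shows that the integral exceeds $E(v\xi_2-r\xi_1-b)_+\ge-b$. This again contradicts (\ref{contra}).

Finally, for $v+\|w\|+|b|\le R$, (\ref{exp}) bounds the truncated sum by $(C+R+1)d<B$. No term is truncated, so $L^B=L$.
\end{proof}

\subsection*{Proof of Lemma \ref{lower}}
\begin{proof}
We first find a bounded, compactly supported $\chi\ge0$ with $\int\chi(y)\Phi(y/s)\,dy=1$ and
\[
\mathcal E(\chi):=\int\{H(v_0\chi)-y\chi\}\Phi(y/s)\,dy-r_0\Big\{\int\chi^2\Phi(y/s)\,dy\Big\}^{1/2}>c .
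\]
If $s>0$, let $u=v_0/s$ and take $\chi(y)=\omega(y/s)/s$, with $\omega$ from Lemma~\ref{saddle}(a). The inequality $r_0\|\omega\|_\nu/\sqrt s\le s\tau\|\omega\|_\nu^2/2+r_0^2/(2\tau s^2)$ gives $\mathcal E(\chi)\ge F_u(s,\tau)>c$. Restrict $\chi$ to a large interval and renormalize it. By (\ref{minor}) and Fatou's lemma, the strict inequality is preserved.

If $s=0$, take $\chi=t^{-1}I(0<y<t)$. For $v_0>0$, the choice $t=v_0$ gives $\mathcal E(\chi)=v_0\{H(1)-1/2\}\ge0$. For $v_0=0$, we have $\mathcal E(\chi)=-t/2>c$ for small $t$.

Let $H_\delta(a)=\min\{H(va):v\ge0,\ |v-v_0|\le\delta\}$ and $\mathcal V=\{q\in[0,\infty)^n:\sum q_i=d\}$. By (\ref{dual}), for all $b$ and all the stated $v$,
\[
dK_n(v,w,b)\ge\max_{q\in\mathcal V}\Big\{-q^TGw-q^TY+\sum_iH_\delta(q_i)\Big\}.
\]
Apply (\ref{G1}) with $\mathcal U=\{w:|\,\|w\|-r_0|\le\delta\}$. In $T'$ choose $q_i=c_n\chi(Y_i+r_0h_i)$, where $c_n$ makes the sum equal to $d$. By (\ref{lln}), $c_n\to1$ in probability. This choice gives
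\[
\frac{T'}d\ge\frac1d\sum_i\{H_\delta(q_i)-q_i(Y_i+r_0h_i)\}
-(r_0+\delta)\frac{\|g\|\,\|q\|}d-\frac\delta d\sum_iq_i|h_i| .
\]
The variable $d^{-1}\sum_i\chi(Y_i+r_0h_i)|h_i|$ has mean at most $\int\chi\,dy$ and variance $O(1/d)$. Also $\|g\|^2/d\to1$. By (\ref{lln}) and the uniform continuity of $H$ on bounded sets, the right side is at least $\mathcal E(\chi)-\epsilon(\delta)-o_P(1)$, where $\epsilon(\delta)\to0$ as $\delta\to0$. For small $\delta$, therefore, $P(T'\le cd)\to0$.
\end{proof}

\subsection*{Proof of Lemma \ref{upper}}
\begin{proof}
Take $s,\tau,\omega$ from Lemma~\ref{saddle}(c), write $b_0$ for its minimizer $b$, and put $r=(s^2-\kappa^2)^{1/2}$. For small $\epsilon>0$ let $e=(\tau\omega-\epsilon)_+$ and $b_1=b_0+2\epsilon$. Then $s^3\|e\|_\nu^2<r^2$ and $b_1+e\ge b_0+\tau\omega+\epsilon$.

If $u>0$, put $u_1=u$. If $u=0$, then $y+b_1+e(y)\ge(y+b_0)_++\epsilon$, and we take $u_1>0$ small. In both cases, using dominated convergence in the second, we can arrange that
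\[
s\Big\{b_1+\int\rho_{u_1}(y+b_1+e(y))\,\nu(dy)\Big\}<c .
\]
Set $v=su_1$, $b=sb_1$ and $e_i=s\,e\{(Y_i+rh_i)/s\}$. By (\ref{lln}), w.h.p.
\begin{equation}\label{feas}
\sum_ie_i^2\le r^2\|g\|^2,\qquad \sum_i\rho_v(Y_i+rh_i+b+e_i)<d(c-b).
\end{equation}

Apply (\ref{G2}) with $A=-G$, $\mathcal U=\{\|w\|\le r\}$, $\mathcal V=[0,N]^n$ and $\psi=\sum_i\{H(vq_i)-q_i(Y_i+b)\}$. In $T'$ choose $w=-rg/\|g\|$. On (\ref{feas}) we have $-r\|g\|\|q\|\le-\sum_iq_ie_i$, so (\ref{dual}) gives $T'<d(c-b)$ for every $N$. For fixed $n$, as $N\to\infty$, $T$ increases to $\min_{\|w\|\le r}\sum_i\rho_v(Y_i+G_i^Tw+b)$. The lemma follows.
\end{proof}

\subsection*{Proof of Lemma \ref{gap}}
\begin{proof}
Choose $a>0$ with $\int(y+a)_-^2\Phi\{y/(\kappa^2+1)^{1/2}\}\,dy<1/16$. We claim that w.h.p.
\begin{equation}\label{mesh}
\|G^Tq\|+q^T(Y+a)\ge\tfrac12\sqrt d\,\|q\|\qquad\text{for all }q\in[0,\infty)^n .
\end{equation}
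Apply (\ref{G1}) to $G^T$, minimizing over nonnegative unit vectors $q$ and maximizing over the unit ball of $\R^{d-1}$. With $g\in\R^{d-1}$ and $h\in\R^n$, the auxiliary value is at least
\[
\|g\|+\min_qq^T(Y+h+a)\ge\|g\|-\|(Y+h+a)_-\| .
\]
By (\ref{lln}), this exceeds $\sqrt d/2$ w.h.p., which proves (\ref{mesh}).

At a stationary point put $z_i=x_i/v$ and $q_i=\zeta(z_i)/v$. The equations for $v$, $b$ and $w$, together with (\ref{exp}), are
\[
\sum_iq_ix_i=0,\qquad \sum_iq_i=d+o(d),\qquad \|G^Tq\|=o(d).
\]
They imply $q^TY=-b\sum_iq_i-w^TG^Tq\le Rd+o(d)$. Hence (\ref{mesh}) gives $\|q\|^2\le4(R+a+1)^2d$.

For $z\le1$ we have $\zeta(z)\ge\max\{\zeta(1),-z\}$, so $1-z\le5\zeta(z)$ for every real $z$. Therefore
\[
\sum_iq_i=\sum_i(1-z_i)q_i\le5v\|q\|^2 ,
\]
and $v\ge\{1+o(1)\}/\{20(R+a+1)^2\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}
\begin{proof}
Lemma~\ref{upper} and (\ref{exp}) give the upper bound on $\inf L^B$. By Lemma~\ref{local}, outside an event of arbitrarily small probability we need only consider normalized pairs with $v+\|w\|+|b|\le R$. For these, $L^B=Q(Y)+d\{K_n+o(1)\}$.

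For $c<W_*(\kappa)$, Lemma~\ref{lower} applies at every point of $[0,R]^2$. The case $s=0$ occurs only for $\kappa=0$, and then $W_*(0)<0$. A finite subcover gives the lower bound.

If $\kappa<\kappa_c$, then $W_*=W_0$. By Lemma~\ref{cross}, Lemma~\ref{lower} applies with some $c>W_*$ at every point with $v_0>0$. For each $v_1>0$, a finite subcover of $[v_1,R]\times[0,R]$ excludes approximate minimizers with $v\ge v_1$.

If $\kappa>\kappa_c$, then $W_0>W_*$. A finite subcover of $\{0\}\times[0,R]$ excludes approximate minimizers with $v$ in a neighbourhood of zero. This gives $1/v=O_P(1)$. To make the lower bound on $v$ independent of $R$, note that Lemma~\ref{lower} excludes large $\|w\|$ altogether. Indeed, let $\tau$ be a maximizer for $W_0(\kappa)$, so that $M_0(\tau)>0$. The proof of that lemma gives, for any bounded compactly supported $\omega\ge0$ with $\int\omega\,d\nu=1$ and $\chi(y)=\omega(y/s)/s$,
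\[
\mathcal E(\chi)\ge s\Big[\int\{H(v_0\omega/s)-y\omega\}\,d\nu-\frac\tau2\|\omega\|_\nu^2\Big]-\frac{1-\kappa^2/s^2}{2\tau}.
\]
Take for $\omega$ a renormalized truncation of the function attaining $M_0(\tau)$. By (\ref{minor}), $H(v_0\omega/s)\ge0$ for all $s\ge\kappa$ and all $v_0\le v_1:=\kappa/\sup\omega$. For a wide enough truncation, the right side therefore exceeds a fixed $c>W_*$ for all such $s$ and $v_0$. A finite subcover of $[0,v_1]\times[0,R]$ now shows that $v>v_1$ w.h.p.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}
\begin{proof}
Passing to subsequences, we may assume that $\kappa_n=c_0n/(d\lambda_0)$ and $\lambda_0$ both converge in $[0,\infty]$. Let $\kappa$ be the limit of $\kappa_n$.

If $\kappa_c<\kappa<\infty$, Theorem~\ref{thm1} with $B=\infty$ shows that w.h.p. a minimizer has $v>0$. The MLE exists by Lemma~\ref{profile}.

If $\kappa<\kappa_c$, choose a minimizer with $v>0$ whenever there is one. By Theorem~\ref{thm1}, it has $\|w\|+|b|=O_P(1)$ and $v\to0$ in probability. A minimizer with $v>0$ is a stationary point, so Lemma~\ref{gap} shows that $P(v>0)\to0$.

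If $\kappa=\infty$ and $\lambda_0\to\infty$, append independent $N(0,1)$ coordinates to raise the dimension to $d'=\lfloor c_0n/(7\lambda_0)\rfloor$. The enlarged sample satisfies (\ref{reg}) with $\kappa=7$. Fix $c\in(7,W_0(7))$. By Lemmas~\ref{local} and~\ref{lower}, w.h.p. all its pairs with $v=0$ have $L\ge Q(Y)+cd'$. These include all half-normal fits to the original sample. The pair $(7,Y)$ uses only the original sample, and $K_n(7,0,0)\to7\int\rho\,d\nu\le7$. Thus the MLE exists w.h.p.

Finally, suppose $\lambda_0$ is bounded. For a unit vector $a$, the variable $a^TX_i$ is SN with location $0$, scale $1$ and shape at most $\lambda_0$. The half-spaces $\{a^Tx\le-6\}$ thus have probabilities bounded away from zero. Since $d/n\to0$, w.h.p. each contains an observation, and also $\|\bar X\|\le1$ and $\|S\|_{\rm op}\le4$. Every nonnegative $x\in V$ then has $\bar x^2/\var(x)\ge25/4$. Hence $L(0,x)>n\log2$, which is the loss of the normal fit, and the MLE exists.
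\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}
\begin{proof}
Condition on the latent labels. Group $k$ has size $n_k\sim\pi_{0k}n$ and satisfies (\ref{reg}) with $\kappa_k=c_0\gamma_k$. A subscript $k$ denotes a quantity computed from this group, and $Q_k$ is its value of $Q(Y)$. Put
\[
A_k=n_k\log(2n_k/n)-\frac{n_k}2\log\det(2\pi\mathrm eS_k),\qquad D=d+\log n .
\]
The inequalities below hold w.h.p., with constants $C$ that may change. By the chi-squared tail bound, $\|X_i-\mu_{0k}\|^2\le CD$ for every $i$ in group $k$.

\emph{A comparison mixture.} Fix $\epsilon>0$. Lemmas~\ref{upper} and~\ref{profile} give a component $\theta_k'$ with loss at most $Q_k+d\{W_*(\kappa_k)+\epsilon\}$. Its shape is at most $t_\epsilon n/d$ for some constant $t_\epsilon$. In canonical coordinates, (\ref{event}) and the equality case of Lemma~\ref{profile} give $\|\bar X_k-\mu_k'-c_0\mathbf e_1\|\to0$ and $\|\Sigma_k'-I\|_{\rm op}\to0$. The mixture of these components with weights $n_k/n$ therefore belongs to $\Gamma$. Hence
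\begin{equation}\label{mixlow}
p\ell_n(\tilde\Psi)\ge\sum_k\big[A_k-Q_k-d\{W_*(\kappa_k)+2\epsilon\}-J_n(t_\epsilon n/d)\big]\ge-Cnd .
\end{equation}

\emph{Matching the components.} A component density in $\Gamma$ is at most $\exp(Cd-\epsilon_0\|x-\mu_j\|^2/2)$. By (\ref{mixlow}), each group thus contains an observation with $\log f(X_i;\tilde\Psi)\ge-Cd$. For each $k$, some fitted component $j$ therefore satisfies $\tilde\pi_j\ge\exp(-Cd)$ and $\|\tilde\mu_j-\mu_{0k}\|^2\le CD$. By C2 these components are distinct, and we label them so that $j=k$.

For $i$ in group $k$, we have $2\tilde\pi_k\phi_d(X_i-\tilde\mu_k;\tilde\Sigma_k)\ge\exp(-CD)$. The other components contribute at most $\exp(Cd-\epsilon_0\Delta^2/8)$ to the density. With $B=\epsilon_0\Delta^2/20$ and $z_i=\tilde\eta_k^T(X_i-\tilde\mu_k)$, it follows that
\[
f(X_i;\tilde\Psi)\le2\tilde\pi_k\phi_d(X_i-\tilde\mu_k;\tilde\Sigma_k)\{\Phi(z_i)+\mathrm e^{-2B}\}.
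\]
Now $\log\{\Phi(z)+\mathrm e^{-2B}\}\le-\min\{\rho(z),B\}+\mathrm e^{-B}$, and $n\mathrm e^{-B}\to0$. By (\ref{prof}),
\begin{equation}\label{mixup}
p\ell_n(\tilde\Psi)\le\sum_k\Big\{A_k-L_k^B-\frac{n_k}2\mathcal D_k-J_n(\tilde\lambda_k)\Big\}+o(1),
\end{equation}
where $L_k^B$ and $\mathcal D_k$ are evaluated at the fitted component.

\emph{The shapes.} Theorem~\ref{thm1} gives $L_k^B\ge Q_k+d\{W_*(\kappa_k)-o_P(1)\}$. Comparing (\ref{mixlow}) with (\ref{mixup}), we find that $L_k^B-Q_k$, $n_k\mathcal D_k$ and $J_n(\tilde\lambda_k)$ are all at most $Cd$. Lemma~\ref{local} therefore applies, and the normalized pair has $v_k+\|w_k\|+|b_k|=O_P(1)$. Since $\mathcal D_k\to0$, all eigenvalues of $\tilde\Sigma_k^{-1}S_{k,\tilde\mu_k}$ tend to $1$. Thus
\[
\tilde\lambda_k^2\sim\frac1{n_k}\sum_{i\text{ in group }k}z_i^2\sim\frac{\Lambda_k^2}{v_k^2},
\qquad\text{and so}\qquad
\frac{\tilde\lambda_k}{\lambda_{0k}}=\frac{\kappa_k+o_P(1)}{v_k}.
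\]

In case (a), $\epsilon$ is arbitrary and the penalty in (\ref{mixlow}) is $o(d)$. Each $L_k^B$ is then within $o_P(d)$ of its infimum, and Theorem~\ref{thm1} gives both conclusions. In case (b), $v_k=O_P(1)$ bounds the ratio from below, and $J_n(\tilde\lambda_k)\le Cd$ bounds it from above.
\end{proof}

\subsection*{Proof of Theorem \ref{thm4}}
\begin{proof}
First consider a univariate SN sample of size $N$ and shape $\lambda'$, where $\lambda'\to\infty$ and $N/\lambda'\to\infty$. Append independent normal coordinates to reach dimension $\lfloor c_0N/\lambda'\rfloor$. Then (\ref{reg}) holds with $\kappa=1$, and the normalized univariate fits are those with $w=0$. Since $K_N(1,0,0)\to M_1(0+)$, Lemma~\ref{local} applies to the univariate minimizer.

For $v_0\ne1$, Lemma~\ref{saddle}(b) gives $F_{v_0}(1,\tau)=M_{v_0}(\tau)>M_1(0+)$ for small $\tau$. Lemma~\ref{lower} with $r_0=0$ and a finite subcover show that the minimizer has $v\to1$ in probability. Its shape is asymptotic to $\Lambda/v$, and hence to $\lambda'$. The univariate MLE is therefore ratio-consistent along every such sequence.

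Now let $\Lambda$ and $\kappa>0$ refer to a part of size $\lfloor n/3\rfloor$, and use canonical coordinates. By Theorem~\ref{thm1}, w.h.p. $a_j=t_j(\Lambda,w_j)$ for $j=1,2$, with $t_j>0$ and $\|w_j\|=O_P(1)$. The scaling $\var(x)=1$ gives $t_1/t_2\to1$. Rotating the $G_i$ preserves both their law and the set $V$. Thus $w_1$ and $w_2$ are independent and rotation invariant, and $w_1^Tw_2=o_P(1)$. It follows that $a_3$ is proportional to $(\Lambda,w_3)$, with
\[
\|w_3\|^2=\tfrac14(\|w_1\|^2+\|w_2\|^2)+o_P(1).
\]

Given the first two parts, the projections of the third part on $a_j$ form a univariate SN sample. The representation $Z=(\lambda_0|\xi_1|+\xi_2)/(1+\lambda_0^2)^{1/2}$ shows that its shape $\lambda_j$ satisfies
\[
\lambda_j^{-2}=\lambda_0^{-2}+(1+\lambda_0^{-2})\|w_j\|^2/\Lambda^2 .
\]
In particular, $\lambda_j\to\infty$ and $n/\lambda_j\to\infty$ in probability. The first part of the proof gives
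\[
\lambda_0^2\hat\lambda_j^{-2}=1+\|w_j\|^2/\kappa^2+o_P(1),\qquad j=1,2,3 .
\]
The terms in $w_1$ and $w_2$ cancel in the definition of $\check\lambda$, and $\lambda_0^2\check\lambda^{-2}\to1$.
\end{proof}

\section*{References}
\begin{description}
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. {\em Scand. J. Statist.} {\bf 12}, 171--178.
\item Azzalini, A. and Arellano-Valle, R. B. (2013). Maximum penalized likelihood estimation for skew-normal and skew-$t$ distributions. {\em J. Statist. Plann. Inference} {\bf 143}, 419--433.
\item Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. {\em J. R. Stat. Soc. B} {\bf 61}, 579--602.
\item Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. {\em Ann. Statist.} {\bf 48}, 27--42.
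\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. {\em Lecture Notes in Math.} {\bf 1317}, 84--106.
\item Jin, L., Xu, W., Zhu, L. and Zhu, L. (2016). Penalized maximum likelihood estimator for skew normal mixtures. arXiv:1608.01513.
\item Lin, T. I. (2009). Maximum likelihood estimation for multivariate skew normal mixture models. {\em J. Multivariate Anal.} {\bf 100}, 257--265.
\item Lin, T. I., Lee, J. C. and Yen, S. Y. (2007). Finite mixture modelling using the skew normal distribution. {\em Statist. Sinica} {\bf 17}, 909--927.
\item Montanari, A. and Zhou, K. (2022). High-dimensional projection pursuit: outer bounds and applications to interpolation in neural networks. {\em Proc. 35th Conference on Learning Theory}.
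\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. {\em Ann. Math. Statist.} {\bf 24}, 130--132.
\item Sartori, N. (2006). Bias prevention of maximum likelihood estimates for scalar skew normal and skew $t$ distributions. {\em J. Statist. Plann. Inference} {\bf 136}, 4259--4275.
\item Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. {\em IEEE Trans. Inform. Theory} {\bf 64}, 5592--5628.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. {\em Proc. 28th Conference on Learning Theory}, 1683--1709.
\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.
\end{description}

\end{document}
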